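# The critical power for oscillations in inhomogeneous networks of excitatory stochastic neurons with gap junctions in the mean-field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-field networks of finitely many populations of excitatory stochastic neurons, with leakage, chemical synapses, gap junctions and firing rate $(\gamma V)^n$, $n\ge1$. For a single population, Via's simulations found sustained oscillations only for $n\ge7$. We show that, when several different populations are allowed, this power can be lowered to any $n>1$ and no further. For $n=1$, every solution with finite third moments of every strongly connected network converges to an invariant distribution, whatever the coupling strengths and synaptic delays. When activity survives, its limit is unique and is approached exponentially fast. For each $n>1$ we construct a strongly connected network without delays that has a periodic solution. Its oscillations persist under small changes of the initial state, the leakages and the couplings. The critical power for a single population is not determined here.

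## 1 Introduction

Large neural networks are often described as a few homogeneous populations, each represented by the distribution of its membrane potentials. A basic question about such a description is which ingredients it needs in order to oscillate. The usual answer is inhibition. For example, the oscillations proved in [13] for several classes of Hawkes processes come from a negative feedback loop. In a purely excitatory network of spiking neurons the reset after a spike can take over this role, and the outcome then depends on how sharply the neurons respond to their potential.

We consider the model that originates in [2], whose mean-field limit was obtained in [3, 4, 5]. A neuron with potential $V$ fires at rate $(\gamma V)^n$. Drogoul and Veltz [7] gave numerical evidence of a Hopf bifurcation in a homogeneous network with gap junctions and large $n$. Via [1] added leakage, and observed sustained oscillations for $n=7$ but only damped ones for $n=6$. That paper also points out that equations for inhomogeneous networks had been derived [6] without a study of their behavior.

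The rigorous long-time results we know of for this model concern one population. Fournier and Löcherbach [4] proved convergence to equilibrium without leakage or gap junctions, and left the case with gap junctions open. Local exponential stability was obtained in [8], and a general local criterion in [10]. Global convergence is known for weak interactions [9], and for a truncated linear rate in part of the supercritical regime [11]. Periodic solutions were constructed in [12] under spectral conditions, which were verified for a toy model.

Here we find the critical power over all strongly connected networks of finitely many populations. Linear neurons cannot sustain oscillations in any such network, even with arbitrary delays (Theorem 1). For every $n>1$ there is a network that sustains them robustly, with no delays (Theorem 2). Among integer powers, the value 7 therefore drops to exactly 2.

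The main step is the lower bound. A linear population is not an order-preserving system, since more input also resets more neurons. We show that it nevertheless reduces the mean square of relative deviations from a stationary level, for all inputs between zero and twice that level. This property can be summed over a network.

Section 2 defines the model and section 3 collects the tools. Section 4 treats the invariant distributions, section 5 proves their global stability for $n=1$, and section 6 constructs the oscillations. Section 7 concludes.

## 2 Model

There are $K$ populations, and $p_i(t)$ is the law on $[0,\infty)$ of the potential in population $i$. A neuron fires at rate $\phi_i(V)=(\gamma_iV)^n$, with $\gamma_i>0$, and is then reset to $0$. The mean potential and the *activity* are $\bar V_i=\langle p_i,V\rangle$ and $\rho_i=\langle p_i,\phi_i\rangle$. Between spikes the potential has velocity

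$$c_i(V,t)=-\alpha_iV-\sum_j\lambda_{ij}\big(V-\bar V_j(t)\big)+\sum_jW_{ij}\,\rho_j(t-d_{ij}).\tag{1}$$

The leakages $\alpha_i$, gap junction strengths $\lambda_{ij}$, synaptic weights $W_{ij}$ and delays $d_{ij}$ are non-negative. No symmetry is assumed. We write $c_i=a_i(t)-\mu_iV$, where $\mu_i=\alpha_i+\sum_j\lambda_{ij}$, and call $a_i$ the *input*. For test functions $f$,

$$\frac{d}{dt}\langle p_i,f\rangle=\big\langle p_i,\ c_if'+\phi_i\,(f(0)-f)\big\rangle.\tag{2}$$

For $K=1$ and no delay this is the weak form of the equation in [1]. We take (1)–(2) as the definition of the model.

Initial laws have finite third moment when $n=1$, and compact support when $n>1$. If there are delays, the activities are extended to negative times as given continuous non-negative functions. The network is *strongly connected* if the matrix $(\lambda_{ij}+W_{ij})$ is irreducible. The state in which every $p_i$ equals $\delta_0$ is called *dead*.

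## 3 Methods

**Coupling.** Couple two neurons so that they fire together as often as possible, and let $\Delta$ be the distance between their potentials. For $n=1$ the spikes contribute $-\gamma\,\mathbb E\Delta^2$ to $\frac d{dt}\mathbb E\Delta$. Hence $\frac d{dt}\mathbb E\Delta\le|a-\tilde a|$ for inputs $a,\tilde a$, and Picard iteration gives a unique global solution of (1)–(2). For $n>1$ the same coupling gives a unique solution as long as the potentials stay bounded, as in [4].

With leakage the coupling also contracts. We use a concave function of the distance, in the manner of [17], and write $\mathcal W_1$ for the Wasserstein distance.

**Lemma 1.** *Let $\gamma=1$ and $\alpha>0$, and let $p,\tilde p$ be two populations supported in $[0,B]$. Suppose that the first has velocity $a(t)-\alpha V$, and that the two velocities differ by at most $\delta(t)$ on $[0,B]$. There are $K_0,\kappa>0$, depending only on $n,\alpha,B$, such that*

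$$\mathcal W_1(p(t),\tilde p(t))\le K_0\Big(e^{-\kappa t}\,\mathcal W_1(p(0),\tilde p(0))+\int_0^te^{-\kappa(t-t')}\delta(t')\,dt'\Big).$$

*Proof.* Put $\ell=nB^{n-1}$ and $h(\Delta)=1-e^{-\ell\Delta/\alpha}$. Between spikes $\dot\Delta\le-\alpha\Delta+\delta$. A shared spike sets $\Delta$ to zero, and unshared spikes occur at rate at most $\ell\Delta$. The drift of $h(\Delta)$ is therefore at most

$$-\ell\Delta(1-h(\Delta))+\ell\delta/\alpha+\ell\Delta\,(h(B)-h(\Delta))=-\ell e^{-\ell B/\alpha}\Delta+\ell\delta/\alpha.$$

Since $h(\Delta)$ and $\Delta$ are comparable on $[0,B]$, Gronwall's lemma concludes. ∎

Consequently each bounded input $a\ge0$ on $\mathbb R$ has a unique response with bounded potentials, obtained by sending the starting time to $-\infty$. We denote its activity by $\mathcal P_\alpha a$. The operator $\mathcal P_\alpha$ is causal and commutes with time shifts. On bounded sets it is continuous for locally uniform convergence. By (2), its outputs are Lipschitz in time, with a constant that depends on $a$ only through $\sup a$.

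**Linear power firing rate ($n=1$).** Here we work with the Laplace transform of $V\,p(dV)$. The transform satisfies a first-order equation, a feature of linear rates also used in [16]. We estimate one population at a time and add the estimates with Perron weights, as is done for interconnected dissipative systems [15].

## 4 Invariant distributions

Under a constant input $a>0$ the spikes of a neuron form a renewal process. At time $t$ after a spike its potential is $a\int_0^te^{-\mu t'}dt'$. There is a unique invariant law, with density proportional to

$$\frac1{a-\mu V}\exp\Big(-\int_0^V\frac{\phi(V')}{a-\mu V'}\,dV'\Big),\qquad 0\le V<a/\mu.$$

All its moments are finite. Its activity is the inverse of the mean interspike interval, so it is continuous, increasing in $a$ and decreasing in $\mu$. For $a=0$ the invariant law is $\delta_0$.

In the rest of this section $n=1$. Let $m,m^{(2)},m^{(3)}$ be the first three invariant moments for an input $a>0$. Taking $f=V$ and $f=V^2$ in (2) gives $a=\mu m+\gamma m^{(2)}$ and $m^{(3)}\le2m\,m^{(2)}$. Since $(m^{(2)})^2<m\,m^{(3)}$, we obtain

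$$\mu m+\gamma m^2<a<\mu m+2\gamma m^2.\tag{3}$$

**Existence in a network.** Put $A_{ij}=\lambda_{ij}+\gamma_jW_{ij}$. For a strongly connected network let $s$ be the Perron eigenvalue of $A-\operatorname{diag}(\mu_i)$, with positive right and left eigenvectors $e$ and $e'$. For $K=1$ we have $s=\gamma W-\alpha$.

Suppose $s>0$. Send a vector $m$ to the vector of invariant means under the inputs $Am$. By (3) and the identity $(Ae)_i=(\mu_i+s)e_i$, this map preserves the box $\prod_i[\varepsilon e_i,e_i/\varepsilon]$ for small $\varepsilon$. Brouwer's theorem gives an invariant distribution of the network with means $m_i>0$ and inputs $a_i^*=(Am)_i$.

**Laplace transform.** Measure time in units of $(\gamma a)^{-1/2}$ and potential in units of $(a/\gamma)^{1/2}$, so that $\gamma=a=1$. The only remaining parameter is $\mu=C^{-1/2}$, where $C\in(0,\infty]$ is the parameter that governs the continuity of the density in [1]. For $0\le\theta<1/\mu$, with $1/0=\infty$, let $M_l(\theta)$ be the invariant expectation of $V^le^{-\theta V}$. Define

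$$L=\frac{M_1}{m},\qquad\beta=-\frac{L'}L,\qquad\sigma=\frac1L-1,\qquad b=1-\mu\theta,\qquad k=\mu+b\beta.$$

Thus $L(0)=1$ and $(bL)'=-kL$.

**Lemma 2.** *The function $\beta$ is decreasing, and $\sigma$ is convex and increases from $0$ to $C$. Moreover*

$$\sigma=\theta(\theta+b\beta),\qquad\frac{2\theta}\beta\ge\sigma+2\mu\theta,\tag{4}$$

$$k\beta(1+\sigma)\ge1\quad\text{wherever }\sigma\le1.\tag{5}$$

*Proof.* Put $\beta_l=M_{l+1}/M_l$, so that $\beta=\beta_1$. By Cauchy–Schwarz, $\beta_l$ increases with $l$. In particular $\beta'=\beta(\beta-\beta_2)\le0$. The test functions $e^{-\theta V}$ and $V^{l+1}e^{-\theta V}$ give

$$\theta M_0+bM_1=m,\qquad\frac{l+1}{\beta_l}=b\beta_{l+1}+(l+1)\mu+\theta.$$

The case $l=0$ reads $M_0=(k+\theta)M_1$. Together with the first relation this gives the identity in (4), and hence the limit of $\sigma$. The case $l=1$ and $\beta_2\ge\beta$ give the inequality in (4).

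Comparing $l=2$ with $l=1$ gives $3/\beta_2\ge2/\beta$, so $\beta_2\le2\beta$. Therefore $\sigma''=(1+\sigma)\beta(2\beta-\beta_2)\ge0$. The case $l=1$ also yields $2/\beta\le2k+\theta$. Finally $\theta\beta\le\int_0^\theta\beta=\log(1+\sigma)\le\sigma$. Hence $k\beta\ge1-\sigma/2$, which implies (5). ∎

## 5 Stability of the invariant distributions

**Theorem 1.** *Let $n=1$. Consider a strongly connected network with arbitrary delays, and initial laws with finite third moments.*

*(i) If $s\le0$, every solution converges to the dead state.*

*(ii) If $s>0$, there is exactly one invariant distribution besides the dead state. Every solution whose initial laws are not all $\delta_0$ converges weakly to it, and the activities converge exponentially fast.*

### 5.1 One population with a variable input

We keep the units and notation of Lemma 2. Drive the population with a continuous input $y(t)\ge0$, and put

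$$q(t,\theta)=\frac{\langle p(t),Ve^{-\theta V}\rangle}m,\qquad x(t)=q(t,0)=\frac{\bar V(t)}m,\qquad g=q-L.$$

Let $\Theta$ be the point where $\sigma=\min(1,C)$, so that $\Theta=1/\mu$ when $C\le1$. Define

$$w=\min(1/L,\,2),\qquad\mathcal E(t)=\int_0^{1/\mu}w\,g^2\,d\theta.$$

**Lemma 3.** *We have*

$$\dot{\mathcal E}=(y-1)^2-(x-1)^2-\mathcal R,\tag{6}$$

*where the remainder $\mathcal R$ has the following property. For each $Y<2$ there is $\varepsilon=\varepsilon(\mu,Y)>0$ such that, whenever $y\le Y$,*

$$\mathcal R\ge\varepsilon\Big(y(y-1)^2+\int_0^\Theta(q-yL)^2\,d\theta\Big).\tag{7}$$

*If in addition $y\ge3/4$, then $\mathcal R\ge\varepsilon\,\big(\mathcal E+(y-1)^2\big)$.*

*Proof.* Write $u=y-1$, $v=g/L$ and $G(\theta)=\int_0^\theta g$. Note that $v\ge-1$, because $q\ge0$.

**The identity.** Equation (2) gives

$$\partial_tq=(bq)'+y\Big(\frac1m-\int_0^\theta q-\theta q\Big),$$

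and $L$ is a stationary solution for $y=1$. Subtracting,

$$\partial_tg=(bg)'+ukL-y(G+\theta g).$$

Multiply by $2wg$ and integrate by parts:

$$\dot{\mathcal E}=-(x-1)^2-\int(bw'+\mu w)g^2+2u\int wkLg-2y\int w(\theta g^2+Gg).$$

When $\mu=0$, the bounds $q\le\min(x,1/(m\theta))$ and $\int q\le1/m$ justify this in time-integrated form.

On $[0,\Theta]$ we have $bw'+\mu w=kw$, and beyond $\Theta$ we have $w=2$. Also

$$1=\int_0^\Theta kL+\int_\Theta^{1/\mu}2L^2(\mu+2b\beta),$$

since the integrands are $-(bL)'$ and $-(2bL^2)'$. Multiplying this identity by $u^2$ and completing squares gives (6) with $\mathcal R=\mathcal R_1+\mathcal R_2$, where

$$\mathcal R_1=\int_0^\Theta kL(v-u)^2+y\Big[\int_0^\Theta\big(2\theta wg^2-w'G^2\big)+(wG^2)(1/\mu)\Big],$$

$$\mathcal R_2=2\mu\int_\Theta^{1/\mu}L^2(v-u)^2+4\int_\Theta^{1/\mu}L^2b\beta\,\big(u^2-uv+y\tau v^2\big),\qquad\tau=\frac\theta{b\beta}.$$

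**The term $\mathcal R_1$.** Use $\sigma\in[0,\sigma_0]$ as the variable, where $\sigma_0=\min(1,C)$. Then $w=1+\sigma$ and $d\sigma=\beta w\,d\theta$. Convexity of $\sigma$ gives $\theta w'\ge\sigma$. With (5) this yields $\mathcal R_1\ge D+yJ$, where

$$D=\int_0^{\sigma_0}w\Big(G_\sigma-\frac u{\beta w^2}\Big)^2d\sigma=\int_0^\Theta\frac{(q-yL)^2}\beta\,d\theta,$$

$$J=\int_0^{\sigma_0}\big(2\sigma wG_\sigma^2-G^2\big)\,d\sigma+(wG^2)\big|_{\theta=1/\mu}.$$

We claim that, for some $\varepsilon_1=\varepsilon_1(\mu)>0$,

$$\tfrac12D+J\ge\varepsilon_1u^2.\tag{8}$$

We will use the elementary formula

$$\min_z\big[A_1(z-z_0)^2+A_2z^2\big]=\frac{A_1A_2}{A_1+A_2}\,z_0^2\qquad(A_1+A_2>0).\tag{9}$$

*Case $C\le1$.* With $G$ viewed as a function of $\sigma$, the boundary term is

$$(1+C)G(C)^2\ge2C\,G(C)^2=\int_0^C\big(2G^2+4\sigma GG_\sigma\big)\,d\sigma.$$

Hence

$$J\ge\int_0^C\big[(G+2\sigma G_\sigma)^2+2\sigma(1-\sigma)G_\sigma^2\big]\,d\sigma,$$

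and (9) gives (8).

*Case $C>1$.* The function $U=\sigma(3-\sigma)^2$ is positive on $(0,1]$ and satisfies

$$U_\sigma(1)=0,\qquad-(wU_\sigma)_\sigma=3U+3(1-\sigma)^3.$$

Expand $\int_0^1w(G_\sigma-GU_\sigma/U)^2\,d\sigma\ge0$, integrate by parts and use $G(0)=0$. This gives

$$\int_0^1G^2\,d\sigma\le\frac13\int_0^1wG_\sigma^2\,d\sigma.$$

Drop the boundary term of $J$ and apply (9) with $A_1=w/2$ and $A_2=w(2\sigma-\frac13)$:

$$\tfrac12D+J\ge u^2\int_0^1\frac1{\beta^2}\,\frac{6\sigma-1}{(12\sigma+1)(1+\sigma)^3}\,d\sigma.$$

The factor $\beta^{-2}$ is increasing, and the other factor changes from negative to positive at $\sigma=1/6$. So replacing $\beta$ by its value at $\sigma=1/6$ gives a lower bound. Finally

$$\int_0^1\frac{6\sigma-1}{(12\sigma+1)(1+\sigma)^3}\,d\sigma=\frac{303}{968}-\frac{216}{1331}\log\frac{13}2>0,$$

because $\log(13/2)<1.9$. This proves (8). In both cases,

$$\mathcal R_1\ge(1-y/2)D+\varepsilon_1yu^2.\tag{10}$$

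**The term $\mathcal R_2$.** This term is absent unless $C>1$. Beyond $\Theta$ we have $\sigma\ge1$, so (4) gives $\tau\ge1/2$. If $y\ge1/2$, then $u^2-uv+y\tau v^2\ge(y-\frac12)\tau v^2$, and so

$$\mathcal R_2\ge(4y-2)\,\Theta\int_\Theta^{1/\mu}g^2\ge0.\tag{11}$$

Now let $y\le1/2$. For $v\ge-1$ and $\tau\ge1/2$ we claim that

$$u^2-uv+y\tau v^2\ge yu^2\min\big(\tau-1,\tfrac32\big).\tag{12}$$

The left side increases with $\tau$, and both sides are affine in $\tau$ on $[\frac12,\frac52]$. It therefore suffices to check the two endpoints.

If $2y\tau\le1-y$, the left side is smallest at $v=-1$. There it exceeds $yu^2(\tau-1)$ by $y^2(\tau(1-u)+u)\ge0$. This covers $\tau=\frac12$, and also $\tau=\frac52$ when $y\le\frac16$. For $\tau=\frac52$ and $\frac16\le y\le\frac12$, the minimum over all real $v$ is $u^2(1-\frac1{10y})$. This is at least $\frac32yu^2$, since $15y^2-10y+1<0$ on that interval.

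By (12),

$$\mathcal R_2\ge4yu^2\int_\Theta^{1/\mu}L^2\beta\,\Psi\,d\theta,\qquad\Psi=\min\Big(\frac\theta\beta-b,\ \frac32b\Big).$$

Put $\nu=\mu\Theta$ and $z=\sigma/2-1\ge-\frac12$. By (4), $\theta/\beta-b\ge z+2\nu$. If $\nu\ge1/4$, then $\Psi\ge0$ and we are done.

Suppose $\nu<1/4$. From $\sigma=\theta^2(1+1/\tau)$ we get $\theta^2\le\sigma\le3\theta^2$. Thus $\Theta^2\ge1/3$ and $C>16\Theta^2>5$. Where $1\le\sigma\le5$ we have $\theta\le\sqrt5<4\Theta$, hence $b\ge1-4\nu$. There $-\frac12\le z\le\frac32$, and it follows that $\Psi\ge(1-4\nu)z$. Where $\sigma>5$ we have $\Psi\ge0$. Since $L^2\beta\,d\theta=-L\,dL$ and $Lz=(1-3L)/2$,

$$\int_\Theta^{1/\mu}L^2\beta\,\Psi\,d\theta\ge(1-4\nu)\int_{1/6}^{1/2}\frac{1-3L}2\,dL=0.$$

So $\mathcal R_2\ge0$ for all $y$, and (7) follows from (10). The last assertion of the lemma follows from (10), (11) and $g=(q-yL)+uL$. ∎

### 5.2 Proof of Theorem 1

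**Upper bounds.** In the original units, (2) gives

$$\dot{\bar V}_i\le a_i-\mu_i\bar V_i-\gamma_i\bar V_i^2.$$

The input is linear in the present and past means, so the quadratic term keeps all means bounded. The second moments are bounded too, because

$$\tfrac d{dt}\langle p_i,V^2\rangle\le2a_i\bar V_i-\gamma_i\langle p_i,V^2\rangle^{3/2}.$$

In particular the means are Lipschitz in time.

For a positive vector $z$ let $X=\max_i\limsup_t\bar V_i/z_i$. At an index attaining the maximum,

$$\mu_iz_iX+\gamma_iz_i^2X^2\le(Az)_iX.$$

If $s\le0$, the choice $z=e$ gives $X=0$, which proves (i). If $s>0$, the choice $z=m$ and (3) give $X<2$.

From now on $s>0$. Put $x_i=\bar V_i/m_i$ and $y_i=a_i/a_i^*$. Then

$$y_i(t)=\sum_j\big[P_{ij}x_j(t)+Q_{ij}x_j(t-d_{ij})\big],\qquad P_{ij}=\frac{\lambda_{ij}m_j}{a_i^*},\quad Q_{ij}=\frac{\gamma_jW_{ij}m_j}{a_i^*}.$$

The matrix $P+Q$ is stochastic and irreducible. Hence there is $Y<2$ such that all $y_i\le Y$ after some time $t_0$.

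**Summing over the network.** Let $\pi>0$ be the invariant probability vector of $P+Q$, and let $d=\max d_{ij}$. For fixed $\kappa\ge0$, Jensen's inequality gives

$$\sum_i\pi_i\int_{t_0}^Te^{\kappa t}(y_i-1)^2\,dt\le e^{\kappa d}\sum_i\pi_i\int_{t_0}^Te^{\kappa t}(x_i-1)^2\,dt+O(1),\tag{13}$$

uniformly in $T$. In the original time unit, (6) reads

$$\dot{\mathcal E}_i/\omega_i=(y_i-1)^2-(x_i-1)^2-\mathcal R_i,\qquad\omega_i=\sqrt{\gamma_ia_i^*}.$$

Summing with weights $\pi_i$ and using (13) with $\kappa=0$ gives $\int_{t_0}^\infty\mathcal R_i\,dt<\infty$.

The bounds on the first two moments make $q_i$ Lipschitz in $(t,\theta)$ for $\theta\le\Theta_i$, and $y_i$ Lipschitz for $t\ge d$. By (7), $y_i(y_i-1)^2\to0$, and $q_i-y_iL_i\to0$ uniformly on $[0,\Theta_i]$. So $x_i$ and $y_i$ have a common limit, equal to $0$ or $1$. The vector of these limits is fixed by $P+Q$, so they all coincide.

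**The limit is not zero.** Put $\theta_i=\gamma_i/(\mu_i+s/2)$ and $f_i=(1-e^{-\theta_iV})/\theta_i$. By (2),

$$\tfrac d{dt}\langle p_i,f_i\rangle\ge a_i(1-\theta_i\bar V_i)-(\mu_i+s/2)\bar V_i.$$

Choose $\eta>0$ with $(1-\eta)(\mu_i+s)\ge\mu_i+s/2$ for all $i$, and set

$$Z(t)=\sum_ie_i'\Big[\langle p_i,f_i\rangle+(1-\eta)\sum_jW_{ij}\int_{t-d_{ij}}^t\rho_j\Big].$$

If all means tend to zero, then $Z\to0$, and for large $t$

$$\dot Z\ge\sum_ie_i'\big[(1-\eta)(\mu_i+s)-\mu_i-s/2\big]\bar V_i\ge0.$$

But $Z(t)>0$ for every $t\ge0$, because a neuron that starts with positive potential has positive probability of not firing before time $t$. This is a contradiction.

**Convergence.** We now know that $q_i\to L_i$ on $[0,\Theta_i]$. So the Laplace transform of $p_i(t)$ converges on an interval. Tightness and analyticity give weak convergence. Applied to stationary solutions, this also gives uniqueness.

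For large $t$ we have $y_i\ge3/4$, hence $\mathcal R_i\ge\varepsilon(\mathcal E_i+(y_i-1)^2)$ with $\varepsilon<1$. Take $\kappa>0$ with $\kappa\le\varepsilon\min_i\omega_i$ and $(1-\varepsilon)e^{\kappa d}<1$. Then

$$\omega_i^{-1}\tfrac d{dt}\big(e^{\kappa t}\mathcal E_i\big)\le e^{\kappa t}\big[(1-\varepsilon)(y_i-1)^2-(x_i-1)^2\big].$$

With (13) this gives $\int^\infty e^{\kappa t}(x_i-1)^2dt<\infty$. Since $x_i$ is Lipschitz, $|x_i-1|=O(e^{-\kappa t/3})$. ∎

## 6 Oscillations for powers larger than one

**Theorem 2.** *For every real $n>1$ there is a strongly connected network, with $\gamma_i=1$, $\alpha_i>0$ and no gap junctions or delays, that has a non-constant periodic solution.*

*Moreover, there are $\varepsilon>0$, levels $h_1<h_2$, a population labelled $0$, and intervals $[0,B_i]$ containing the supports of that solution, with the following property. Change each $\alpha_i,\lambda_{ij},W_{ij}$ by at most $\varepsilon$, keeping it non-negative. Take initial laws on $[0,B_i]$ within $\mathcal W_1$-distance $\varepsilon$ of the periodic solution at time $0$. Then the resulting solution is global and*

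$$\liminf_{t\to\infty}\rho_0(t)\le h_1<h_2\le\limsup_{t\to\infty}\rho_0(t).$$

Population $0$ responds to the onset of an input with an overshoot. The other populations detect the overshoot and return a delayed pulse of input. Propagation of pulses through excitatory networks is familiar from synfire chains [14], and approximation of filters by neural circuits from [18]. We prove what we need of both for the present model.

**Feedforward circuits.** Let $\mathcal S_R$ be the set of $R$-Lipschitz signals $\mathbb R\to[0,R]$. A *circuit* is a finite acyclic network of leaky populations with $\gamma=1$ and chemical synapses only. It receives a signal through non-negative weights, and its output is a non-negative combination of its activities.

Consider maps between bounded continuous non-negative signals that are bounded and uniformly continuous on bounded sets, in the supremum norm. Call such a map *realizable* if, for each $R$, circuits approximate it uniformly on $\mathcal S_R$.

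Non-negative combinations of realizable maps are realizable. So is any map of this class that is a uniform limit of realizable maps on each $\mathcal S_R$. Compositions are realizable as well: approximate the first map by a circuit, note that its outputs lie in some $\mathcal S_{R'}$, and then approximate the second map on $\mathcal S_{R'}$.

**Lemma 4.** *For $n>1$ the following maps are realizable:*

*(a) $u\mapsto\psi(u(\cdot))$, for any continuous non-decreasing $\psi$ with $\psi(0)=0$;*

*(b) convolution with any continuous non-negative kernel of compact support in $(0,\infty)$.*

*Proof.* Let $F_\alpha(a)$ be the invariant activity for leakage $\alpha$ and constant input $a$. Take a population with leakage $N^n$ and input $N^{n+1}u$, and divide its activity by $N^n$. By scaling, this is a population with leakage $1$ and input $u$, running $N^n$ times faster. By Lemma 1 its output converges to $F_1(u(t))$ as $N\to\infty$, uniformly on $\mathcal S_R$. So the function $f=F_1/F_1(1)$ is realizable.

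We have $F_1(a)\le a^n$. The stationary identity $a=\bar V+\langle p,V^{n+1}\rangle$ also gives $F_1(a)\le a^{n/(n+1)}$. Thus $f(x)=o(x)$ both at infinity and at zero. The second fact is where $n>1$ is used. Since $f(1)=1$, there is a smallest positive fixed point $h$ and a largest one $h'$.

The iterates $f^{\circ l}$ tend to $0$ on $[0,h)$, are at least $h$ on $[h,\infty)$, and tend to $h'$ on $[h',\infty)$. Hence the non-decreasing realizable functions

$$\frac1{h'}\,f^{\circ l}\Big(\frac{h'}h\,f^{\circ l}(x)\Big)$$

converge pointwise to $\mathbf 1_{x\ge h}$. Finite non-negative combinations of rescaled copies therefore converge to any increasing staircase vanishing near zero. By monotonicity, and because $\psi$ is continuous, they approximate $\psi$ uniformly on bounded intervals. This proves (a).

Next take a population with leakage $\alpha$ and input $\delta u$, where $u\in\mathcal S_R$. Its potentials are at most $\delta R/\alpha$. The probability of a spike in a fixed time window thus tends to zero with $\delta$, and uniformly on $\mathcal S_R$

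$$\delta^{-n}\rho(t)\longrightarrow\Big(\int_0^\infty e^{-\alpha t'}u(t-t')\,dt'\Big)^n.$$

By (a) we can take the $n$-th root. So convolution with $\alpha e^{-\alpha t}$ is realizable. Composing $l$ copies with $\alpha=l/d$ approximates a delay by $d$, with error at most $Rd/\sqrt l$. Riemann sums of delays give (b). ∎

**A population that overshoots.** Let $r(t)$ be the activity of a population with leakage $\alpha$, started at $\delta_0$ with constant input $1$. By Lemma 1 it tends to $F=F_\alpha(1)$.

**Lemma 5.** *If $\alpha$ is small enough, then $\sup r>F$.*

*Proof.* Let $S$ be the survival function of the interspike interval. Then $\int_0^tr(t')S(t-t')\,dt'=1-S(t)$ and $F\int_0^\infty S=1$. Therefore

$$\int_0^t\big(F-r(t')\big)\frac{S(t-t')}{S(t)}\,dt'\le1.$$

For $\alpha\le1$ we have $F\ge F_1(1)$ and $r(t')\le t'^{\,n}$. Define $t_*$ by $t_*^n=F_1(1)/2$. If $r\le F$ everywhere, restrict the integral to $[0,t_*]$ and let $t\to\infty$. This gives

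$$\frac{F_1(1)}2\int_0^{t_*}e^{t'/\alpha^n}dt'\le1,$$

which is false for small $\alpha$. ∎

Fix such a leakage $\alpha_0$ for population $0$, and write $\mathcal P=\mathcal P_{\alpha_0}$. Choose $R_0$ so that $\mathcal P$ maps inputs with values in $[0,2]$ into $\mathcal S_{R_0}$. Choose $\eta>0$, a time $T_1$ and a closed interval $I\subset(0,T_1)$ of positive length such that

$$r\ge F+5\eta\ \text{ on }I,\qquad r\le F+\eta/2\ \text{ on }[T_1,\infty).$$

Put $h_1=F+2\eta$ and $h_2=F+3\eta$.

**Lemma 6.** *There are $T_0\ge T_1$ and $\varepsilon_0\in(0,1]$ with the following property. Let $E$ be a union of intervals $[\tau_k,\tau_k']$ whose lengths and gaps are at least $T_0$. Let $0\le a\le2$ satisfy $\int_{t-1}^t|a-\mathbf 1_E|\le\varepsilon_0$ for all $t$. Then*

$$\mathcal Pa\ge h_2+\eta\ \text{ on each }\tau_k+I,\qquad\mathcal Pa\le h_1-\eta\ \text{ outside }\bigcup_k[\tau_k,\tau_k+T_1].\tag{14}$$

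*Proof.* First let $a=\mathbf 1_E$. After a long gap the law is close to $\delta_0$. So for large $T_0$, Lemma 1 gives $|\mathcal Pa(t)-r(t-\tau_k)|\le\eta/4$ on $[\tau_k,\tau'_k]$. During the gaps the activity decreases. For small $\varepsilon_0$, Lemma 1 shows that passing to a general $a$ changes the activity by at most $\eta/4$. ∎

**The feedback.** Let $I'$ be the middle half of $I$, and put

$$\iota=|I'|,\qquad\vartheta=5T_1^2,\qquad T_2=2T_1+\vartheta/\iota.$$

Take $H\ge T_0+T_2+1/\iota$ so large that $\zeta I'\subset I$ for $1\le\zeta\le1+T_2/(5H)$. Take $\delta=\min(1,\iota\varepsilon_0/6)$.

Let $\chi_1$ rise linearly from $0$ to $1$ on $[h_1,h_2]$, and let $\chi_2$ do so on $[\vartheta,\vartheta+\delta]$. Both are constant outside these intervals. Define

$$\mathcal F\rho=\chi_2\big(\Lambda*\chi_1(\rho)\big),\qquad\Lambda(t)=(H-|t-6H|)_+.$$

By Lemma 4 there is a circuit $\mathcal N$ within $\varepsilon_0/3$ of $\mathcal F$ on $\mathcal S_{2R_0}$. Discard its populations that lie on no path from input to output. Feed $\mathcal N$ with $\rho_0$, and use its output as the input of population $0$. This is the network of Theorem 2, and it is strongly connected.

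Call $\rho\in\mathcal S_{2R_0}$ a *train* with times $t_k$ if:

- $4H\le t_{k+1}-t_k\le6H$;
- $\rho\le h_1$ outside the windows $[t_k,t_k+2T_1]$;
- $\rho\ge h_2$ on an interval of length $\iota$ in each window.

In the $k$-th window, $\chi_1(\rho)$ has mass $\mathsf M_k\in[\iota,2T_1]$ and a barycenter $\bar t_k$. The contributions of different windows to $\Lambda*\chi_1(\rho)$ have disjoint supports. The $k$-th contribution equals $\mathsf M_k\Lambda(t-\bar t_k)$, except on three intervals of length $2T_1$ beginning at $t_k+5H$, $t_k+6H$ and $t_k+7H$. On the first and third it is at most $4T_1^2<\vartheta$. On the second it is at least $\iota(H-2T_1)\ge\vartheta+1$.

Consequently, apart from ramps of duration at most $\delta/\iota$, the signal $\mathcal F\rho$ is the indicator of $\bigcup_k[\tau_k,\tau'_k]$, where

$$\tau_k=\bar t_k+5H+\vartheta/\mathsf M_k,\qquad\tau_k'=\bar t_k+7H-\vartheta/\mathsf M_k.$$

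The lengths and gaps are at least $T_0$, and $5H\le\tau_k-t_k\le5H+T_2$. Lemma 6 now gives:

$$\rho\text{ is a train},\quad a\ge0,\quad|a-\mathcal N\rho|\le\varepsilon_0/3\quad\Longrightarrow\quad\text{(14) holds.}\tag{15}$$

**The periodic solution.** Let $\mathcal K$ be the set of $5H$-periodic $z\in\mathcal S_{2R_0}$ with $z\le h_1$ on $[T_1,5H]$ and $z\ge h_2$ on $I'$. It is convex and compact. By Lemma 6 it contains the response to the $5H$-periodic repetition of $\mathbf 1_{[0,2H]}$.

For $T\in[5H,5H+T_2]$ and $z\in\mathcal K$, the signal $\rho(t)=z(5Ht/T)$ is a train with times $kT$. Put

$$\hat T=\tau_0,\qquad\hat z(t)=(\mathcal P\mathcal N\rho)\big(\tau_0+Tt/(5H)\big).$$

By (15), the map $(T,z)\mapsto(\hat T,\hat z)$ sends $[5H,5H+T_2]\times\mathcal K$ into itself. It is continuous, by Lemma 1 and because $\mathsf M_0\ge\iota$. Schauder's theorem gives a fixed point. There $\tau_0=T$, so $\mathcal P\mathcal N\rho=\rho$. This is a $T$-periodic solution of the network, whose activity $\rho^\circ$ in population $0$ crosses both $h_1$ and $h_2$.

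**Perturbations.** Put $B_0=2/\alpha_0$. Going through the circuit in order, define $B_i$ by $\alpha_iB_i=1+\sum_jW_{ij}B_j^n$. Consider a perturbed solution as in the theorem, and let $a=\sum_jW_{0j}\rho_j$, computed with the unperturbed weights. For small $\varepsilon$ we have $a(0)<7/4$.

Let $t^*$ be the first time at which $a=7/4$. Before $t^*$ the changes of parameters alter each velocity by $O(\varepsilon)$ on $[0,B_i]$. The velocity at $B_i$ remains negative, so the supports stay in $[0,B_i]$.

Extend $a$ to negative times by the input of the periodic solution, freeze it after $t^*$, and set $\rho=\mathcal Pa\in\mathcal S_{R_0}$. Apply Lemma 1 to population $0$ and then to the populations of the circuit in order. This gives

$$|\rho_0-\rho|+|a-\mathcal N\rho|=O(\varepsilon)\quad\text{on }[0,t^*),$$

with a constant independent of $t^*$. Take $\varepsilon$ so small that this is at most $\min(\eta,\varepsilon_0/3)$. Then $a\le5/3$, so $t^*=\infty$.

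It remains to show that $\rho$ is a train. Suppose it has the form of one up to time $t_k+3H$, with $t_{j+1}=\tau_j$ for $j<k$. This holds for $k=-1$, since $\rho=\rho^\circ$ at negative times.

The value $\mathcal F\rho(t)$ depends only on $\rho$ before $t-5H$. By causality, (14) therefore holds up to $t_k+8H$, with one new window at $t_{k+1}=\tau_k$. In particular $\rho\le h_1$ on $[t_k+3H,t_k+5H]$, so no further pulse of $\mathcal F\rho$ begins before $t_k+10H$. Hence (14) holds up to that time, which exceeds $t_{k+1}+3H$. This closes the induction.

So (14) holds for all times. Since $|\rho_0-\rho|\le\eta$, Theorem 2 follows. ∎

## 7 Conclusions

For strongly connected excitatory networks of finitely many populations, with powers $n\ge1$, sustained oscillations are possible exactly when $n>1$. At $n=1$ the sign of one eigenvalue decides between death and a unique active state. No choice of wiring, gap junctions or delays destabilizes that state. This includes the invariant densities with an infinite discontinuity ($C<1$) described in [1]. For every $n>1$, excitation, leakage and reset are enough to produce oscillations, and these survive the addition of weak gap junctions.

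The number of populations in Theorem 2 depends on $n$, and we have not estimated it. We have shown that nearby solutions keep oscillating, but not that they converge to the periodic one. Our results leave open whether a single population can oscillate for some $1<n<7$.

## References

1. G. Via, *Oscillations and irregular persistent firing patterns in a homogeneous network of excitatory stochastic neurons with gap junctions in the mean-field limit*, arXiv:1707.06038 (2017).
2. A. Galves, E. Löcherbach, *Infinite systems of interacting chains with memory of variable length*, J. Stat. Phys. 151 (2013).
3. A. De Masi, A. Galves, E. Löcherbach, E. Presutti, *Hydrodynamic limit for interacting neurons*, J. Stat. Phys. 158 (2015).
4. N. Fournier, E. Löcherbach, *On a toy model of interacting neurons*, Ann. Inst. H. Poincaré Probab. Statist. 52 (2016).
5. P. Robert, J. Touboul, *On the dynamics of random neuronal networks*, J. Stat. Phys. 165 (2016).
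6. A. Duarte, G. Ost, A. A. Rodríguez, *Hydrodynamic limit for spatially structured interacting neurons*, J. Stat. Phys. 161 (2015).
7. A. Drogoul, R. Veltz, *Hopf bifurcation in a nonlocal nonlinear transport equation stemming from stochastic neural dynamics*, Chaos 27 (2017).
8. A. Drogoul, R. Veltz, *Exponential stability of the stationary distribution of a mean field of spiking neural network*, J. Differential Equations 270 (2021).
9. Q. Cormier, E. Tanré, R. Veltz, *Long time behavior of a mean-field model of interacting neurons*, Stochastic Process. Appl. 130 (2020).
10. Q. Cormier, *A mean-field model of Integrate-and-Fire neurons: non-linear stability of the stationary solutions*, arXiv:2002.08649.
11. E. Löcherbach, P. Monmarché, *Metastability for systems of interacting neurons*, Ann. Inst. H. Poincaré Probab. Statist. 58 (2022).
12. Q. Cormier, E. Tanré, R. Veltz, *Hopf bifurcation in a mean-field model of spiking neurons*, Electron. J. Probab. 26 (2021).
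13. S. Ditlevsen, E. Löcherbach, *Multi-class oscillating systems of interacting neurons*, Stochastic Process. Appl. 127 (2017).
14. M. Abeles, *Corticonics*, Cambridge University Press (1991).
15. P. Moylan, D. Hill, *Stability criteria for large-scale systems*, IEEE Trans. Automat. Control 23 (1978).
16. F. Baccelli, T. Taillefumier, *Replica-mean-field limits for intensity-based neural networks*, SIAM J. Appl. Dyn. Syst. 18 (2019).
17. A. Eberle, *Reflection couplings and contraction rates for diffusions*, Probab. Theory Related Fields 166 (2016).
18. W. Maass, E. Sontag, *Neural systems as nonlinear filters*, Neural Comput. 12 (2000).
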